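# The Price of a Second Player: Optimal Smoothness in Bilevel Optimization over Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel reinforcement learning, the lower-level (LL) problem is usually regularized so that the upper-level (UL) hyper-objective becomes smooth. Regularization also moves the LL response away from equilibrium. We determine the optimal trade-off between these two effects when the LL is a zero-sum Markov game. Suppose the players have $n\ge m\ge2$ actions and the response must have Nikaido–Isoda gap at most $\delta$. Up to logarithmic factors, the worst-case smoothness constant is $\delta^{-3}$ under entropy regularization, $\delta^{-2}\min\{\sqrt n,\delta^{-1}\}$ under the best regularizer, and $\delta^{-2}\min\{\sqrt m,\delta^{-1}\}$ under the best solver of any kind. For a single policy it is $\delta^{-2}$. A second player therefore has an unavoidable price, and on unbalanced games every regularizer overpays. The optimal dependence on $m$ is attained by a solver that averages over a Gibbs measure built from the Nikaido–Isoda function. The separations carry over to iteration and sample complexity.

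**Table 1.** Worst-case smoothness of the hyper-objective at LL gap $\delta$, for a fixed discount factor. Each entry is both a lower and an upper bound, up to a factor $\mathcal O(\log^3(n/\delta))$.

| LL problem | Solver | Smoothness | Result |
|---|---|---|---|
| Single policy | Entropy (optimal) | $\delta^{-2}$ | Theorem 1, $m=1$ |
| Min–max | Entropy | $\delta^{-3}$ | Theorems 1 and 2 |
| Min–max | Best regularizer | $\delta^{-2}\min\{\sqrt n,\delta^{-1}\}$ | Theorem 2 |
| Min–max | Best solver | $\delta^{-2}\min\{\sqrt m,\delta^{-1}\}$ | Theorem 1 |

## 1 Introduction

In bilevel reinforcement learning (BRL), a UL learner chooses a reward parameter $x$ and is evaluated at the policies that solve the resulting LL problem. Exact LL solutions can jump as $x$ varies. The usual remedy is to regularize the LL, which gives a smooth hyper-objective $F(x)$.

Zheng, King and Lu (2026) study bilevel optimization over saddle points of zero-sum Markov games (BOSMG). They show that every strongly convex–concave regularizer selects a unique equilibrium. For entropy regularization, their algorithm PANDA reaches $\|\nabla F\|^2\le\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-1})$ iterations and $\tilde{\mathcal O}(\epsilon^{-3})$ samples. These were also the rates known for a single policy, which suggests that the second player costs nothing.

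Such rates treat the smoothness constant $L_F$ of $F$ as fixed. But $L_F$ limits the step size, which is at most $1/(2L_F)$ in PANDA, and it diverges as the LL response approaches a Nash equilibrium. The rates in $\epsilon$ do not show whether it diverges faster for games, or whether the choice of regularizer matters. We therefore ask:

> *How smooth can the hyper-objective be if the LL response must be a $\delta$-equilibrium of the game, and does regularization achieve the optimum?*

### 1.1 Related Works

**Bilevel Reinforcement Learning.** Shen, Yang and Chen (2025) and Zheng et al. (2026) use the Nikaido–Isoda (NI) function as a penalty for zero-sum LL games. For a single policy, Saxena et al. (2026) and Gaur et al. (2026) obtain sample complexity $\tilde{\mathcal O}(\epsilon^{-2})$. These works fix the regularized problem and improve the dependence on $\epsilon$. We optimize over the LL response itself.

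**Optimal Smoothing.** The closest work is that of Epasto et al. (2020). For a single decision maker with $n$ options, they show that the optimal $\ell_\infty\to\ell_1$ Lipschitz constant of a $\delta$-approximate maximizer is $\Theta(\log n/\delta)$. Samakhoana and Grimmer (2025) prove that log-sum-exp is a nearly optimal smoothing of the maximum. For KL-regularized games at temperature $\tau$, Zhang et al. (2026) use skew symmetry to show that the equilibrium is $\mathcal O(1/\tau)$-Lipschitz, as it is for one player. These results concern the first derivative of the response. The constant $L_F$ depends on the second derivative, and this is where games turn out to differ.

Barrier smoothing of solution maps is studied by Pfrommer et al. (2024) for predictive control and by Hong and Grigas (2026) for constrained bilevel problems. Obstructions to second-order smoothing in Hilbert space go back to Nemirovski and Semenov (1973).

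**Gibbs Measures and Hybrid Regularizers.** Our upper bounds use three known ideas:

- Inverse temperature proportional to the dimension suffices for convex optimization (Kalai and Vempala, 2006).
- Moment bounds control derivatives of a log-partition function (Bubeck and Eldan, 2015).
- A small log-barrier stabilizes the entropy (Bubeck et al., 2018).

Ichikawa (2026) uses Gibbs measures in min–max games to study typical-case equilibria.

### 1.2 Main Contributions of This Work

- We prove the lower bound $\Omega(\delta^{-2}\min\{\sqrt m,\delta^{-1}\})$ for every way of selecting $\delta$-equilibria.
- We introduce the Gibbs-averaged Nikaido–Isoda (GANI) solver. The better of GANI and entropy regularization matches this bound up to logarithms, for any number of states.
- We determine the optimum over all regularizers, including those that couple the players. It is governed by the larger action set. With $m=2$ and $n=\lceil\delta^{-2}\rceil$, every regularizer gives $\Omega(\delta^{-3})$, while GANI gives $\tilde{\mathcal O}(\delta^{-2})$.
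- For games of fixed size and small $\epsilon$, we show that entropy regularization requires $\Theta(\delta^{-6}\epsilon^{-1})$ sampled transitions. GANI requires $\Theta(\delta^{-4}\epsilon^{-1})$, as does a single policy.

## 2 Smooth Responses to Zero-Sum Markov Games

Consider a game with finite state space $\mathcal S$, transition kernel $P$, rewards $|r(s,a,b)|\le1$ and discount factor $\gamma\in(0,1)$. The min-player has $n\ge2$ actions and the max-player has $m$. Exchanging the players if necessary, we assume $m\le n$. The case $m=1$ is a single-policy MDP.

Write $\Gamma=1/(1-\gamma)$. The positive constants $c,C$ depend only on $\gamma$ and may change between occurrences. For matrices and reward tables, $\|\cdot\|_\infty$ is the largest absolute entry. For policy pairs $\pi=(y_s,z_s)_{s\in\mathcal S}$ and kernels we use

$$\|\pi\|=\max_s(\|y_s\|_1+\|z_s\|_1),\qquad \|P\|=\max_{s,a,b}\|P(\cdot|s,a,b)\|_1 .$$

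### 2.1 Solvers at LL

Let $J(y,z)$ be the *unregularized* discounted payoff. Its NI function is

$$g(y,z)=\max_{z'}J(y,z')-\min_{y'}J(y',z).$$

For a matrix game $Q\in\mathbb R^{n\times m}$, we write $g_Q$ for the NI function of $y^\top Qz$ and $\operatorname{val}(Q)$ for its value.

**Definition 1.** A *solver* is a pair of maps $W:\mathbb R^{n\times m}\to\mathbb R$ and $\pi:\mathbb R^{n\times m}\to\Delta_n\times\Delta_m$ with the following properties. The map $W$ is 1-Lipschitz for $\|\cdot\|_\infty$, and $W(0)=0$. Adding a constant to all entries of $Q$ adds it to $W(Q)$ and leaves $\pi(Q)$ unchanged.

The solver's *response* to a Markov game is $\Pi(r,P)=(\pi(Q_s))_s$, where

$$Q_s(a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V(s'),\qquad V(s)=W(Q_s). \tag{1}$$

The solver is *$\delta$-accurate* if $g(\Pi(r,P))\le\delta$ for every game and initial distribution.

By contraction, (1) has a unique solution, and $\|V\|_\infty,\|Q_s\|_\infty\le\Gamma$. Given a reward model $r_x$ with $x\in\mathbb R^d$ and a UL objective $f$, the hyper-objective is

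$$F(x)=f\big(x,\Pi(r_x,P)\big).$$

### 2.2 Regularized Solvers

Let $h$ be any real function on $\Delta_n\times\Delta_m$, or on its relative interior, such that $y^\top Qz+h(y,z)$ has a unique saddle point for every $Q$. The *regularized solver* returns this point as $\pi(Q)$ and its value as $W(Q)$. We subtract a constant from $h$ so that $W(0)=0$.

This class contains every strongly convex–concave regularizer allowed in Proposition 1 of Zheng et al. (2026). For those regularizers, (1) is their soft Bellman equation and $F$ is their hyper-objective.

We use two members of the class:

$$h(y,z)=\tau\sum_a\varphi(y_a)-\tau\sum_b\varphi(z_b),\qquad \varphi(t)=t\log t-\nu\log t. \tag{2}$$

The choice $\nu=0$ gives the *entropy solver*, and $\nu=1/n$ gives the *hybrid solver*.

### 2.3 The Gibbs-Averaged Nikaido–Isoda Solver

GANI has three steps. Let $H$ denote Shannon entropy.

**Step 1: Continuation values.** Solve (1) with the map $W$ of the entropy solver.

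**Step 2: Gibbs measure on the smaller simplex.** For each stage game $Q$, take the max-player's half of the regularized NI function:

$$U_Q(z)=\min_y\{y^\top Qz-\tau H(y)\}+\tau H(z)=-\tau\log\sum_ae^{-(Qz)_a/\tau}+\tau H(z).$$

The minimizer is $y_Q(z)=\operatorname{softmax}(-Qz/\tau)$. Let $\mu_Q$ be the probability measure on $\Delta_m$ with density proportional to $e^{\beta U_Q}$, where $\beta=m/\tau$.

**Step 3: Averaging.** Return

$$\pi(Q)=\mathbb E_{z\sim\mu_Q}\big(y_Q(z),\,z\big).$$

The entropy solver evaluates $(y_Q(z),z)$ at the mode of the log-concave measure $\mu_Q$, whereas GANI takes the mean. The two coincide when $m=1$.

## 3 Theoretical Analysis

We normalize the problem data as follows.

**Assumption 1.** The maps $r_x$ and $f$ are $C^2$, $\|r_x\|_\infty\le1$, and $f$ is bounded below. Their first and second derivatives have operator norm at most 1. Here $x$ carries the Euclidean norm and $(x,\pi)$ carries $\max\{\|x\|_2,\|\pi\|\}$.

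**Definition 2.** The *smoothness* $L$ of a solver is the supremum of the Lipschitz constant of $\nabla F$ over all instances satisfying Assumption 1, with any $|\mathcal S|$ and $d$. It is infinite if some $F$ is not differentiable.

*Remark 1.* We assume no floor on action probabilities, no coverage condition and no Polyak–Łojasiewicz inequality.

### 3.1 Properties of Solvers

Dots denote derivatives along $Q+tE$ at $t=0$, where $\|Q\|_\infty\le\Gamma$ and $\|E\|_\infty\le1$.

**Lemma 1.** Let $0<\tau\le1$. The three solvers are $C^\infty$ and satisfy

$$g_Q(\pi(Q))\le2\tau(1+\log n),\qquad |\ddot W|\le2/\tau,\qquad\|\dot\pi\|_1\le3/\tau .$$

They also satisfy the following upper bounds.

| Solver | $\lvert W(Q)-\operatorname{val}(Q)\rvert$ | $\lVert\ddot\pi\rVert_1$ |
|---|---|---|
| Entropy | $2\tau\log n$ | $32\Gamma/\tau^3$ |
| Hybrid | $4\tau(\Gamma+\log(n/\tau))$ | $14\sqrt n/\tau^2$ |
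| GANI | $2\tau\log n$ | $13\sqrt m/\tau^2$ |

Bounds for stage games pass to Markov games with no dependence on $|\mathcal S|$.

**Lemma 2.** Suppose that, for all such $Q$ and $E$, a $C^2$ solver satisfies

$$g_Q(\pi(Q)),\ |W(Q)-\operatorname{val}(Q)|\le\bar\delta,\qquad|\ddot W|,\ \|\dot\pi\|_1\le K_1,\qquad\|\ddot\pi\|_1\le K_2 .$$

Put $K=1+K_1^2+K_2$. Then the solver is $4\Gamma\bar\delta$-accurate and $L\le CK$. Moreover, replacing $P$ by $P'$ changes $\nabla F(x)$ by at most $CK\|P-P'\|$, for every $x$.

The lower bounds use the *stage curvature* $\kappa$. Let $\mathcal U=\{Q:\|Q\|_\infty<1/2\}$. If $\pi$ is not $C^1$ on $\mathcal U$, put $\kappa=\infty$. Otherwise, $\kappa$ is the least number such that every function

$$G(t)=\langle w,\pi(Q+tE)\rangle,\qquad \|w\|_\infty,\|E\|_\infty\le1, \tag{3}$$

has a $\kappa$-Lipschitz derivative on $\{t:Q+tE\in\mathcal U\}$.

**Lemma 3.** Every solver has $\kappa\le16L$. A $\delta$-accurate solver has $g_Q(\pi(Q))\le\delta$ on $\mathcal U$.

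### 3.2 Optimal Smoothness

From now on, $0<\delta\le1/100$.

**Theorem 1 (All solvers).** Let $1\le m\le n$.

1. Every $\delta$-accurate solver satisfies $16L\ge\kappa\ge c\,\delta^{-2}\min\{\sqrt m,\delta^{-1}\}$.
2. For $\tau=c\delta/\log n$, GANI is $\delta$-accurate with $L\le C\sqrt m\,\delta^{-2}\log^2n$. For the same $\tau$, the entropy solver is $\delta$-accurate with $L\le C\delta^{-3}\log^3n$.

**Theorem 2 (Regularized solvers).** Let $2\le m\le n$.

1. Every $\delta$-accurate regularized solver satisfies $16L\ge\kappa\ge c\,\delta^{-2}\min\{\sqrt n,\delta^{-1}\}$.
2. For $\tau=c\delta/\log(n/\delta)$, the hybrid solver is $\delta$-accurate with $L\le C\sqrt n\,\delta^{-2}\log^2(n/\delta)$.
3. Every $\delta$-accurate entropy solver has $\tau\le4\delta$ and $16L\ge\kappa\ge c\tau^{-3}$, even when $n=m=2$.

*Remark 2.* The lower bounds share one mechanism. A player's response must somewhere move at speed of order $1/\delta$ as the reward changes. An opponent with a punishing action can force this motion to stop within a very short distance, and an abrupt stop requires large curvature.

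*Remark 3.* Theorem 1(1) uses only one-state games and never uses $W$. It therefore holds for any map from games to $\delta$-equilibria, including unrolled algorithms and averages over random perturbations. It does not cover surrogates whose LL response depends on $f$, such as a penalized value function. PANDA's guarantee is stated for $F$, which is covered.

### 3.3 Iteration and Sample Complexity

Call $x$ *$\epsilon$-stationary* if $\|\nabla F(x)\|^2\le\epsilon$. In the sampling model below, the learner knows everything except $P$. Each query returns one next state for an adaptively chosen triple $(s,a,b)$.

**Theorem 3.** Fix a $C^2$ solver with $\kappa>0$. The following statements hold for all $\epsilon$ below a threshold that depends on the solver and on $\gamma$.

1. For every step size $\eta>0$, there is an instance with $F(x_0)-\inf F\le1$ on which $x_{k+1}=x_k-\eta\nabla F(x_k)$ needs at least $c\kappa/\epsilon$ steps to become $\epsilon$-stationary.
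2. Any algorithm that returns an $\epsilon$-stationary point with probability at least $2/3$ on all four-state instances needs at least $c\kappa^2/\epsilon$ queries.
3. Suppose Lemma 2 applies. If $F(x_0)-\inf F\le1$, then $CK/\epsilon$ steps of size $c/K$ suffice. In the sampling model, $CK^2(|\mathcal S|+\log n)/\epsilon$ queries per triple suffice.

**Corollary 1.** Fix $\gamma$, $|\mathcal S|\ge4$, $n$ and $m$, and choose $\tau$ as in Theorem 1. For each $\delta$ and all sufficiently small $\epsilon$, the worst-case costs are as follows.

| LL problem and solver | Constant-step iterations | Sampled transitions |
|---|---|---|
| $m=1$, entropy | $\Theta(\delta^{-2}\epsilon^{-1})$ | $\Theta(\delta^{-4}\epsilon^{-1})$ |
| $m\ge2$, entropy | $\Theta(\delta^{-3}\epsilon^{-1})$ | $\Theta(\delta^{-6}\epsilon^{-1})$ |
| $m\ge2$, GANI | $\Theta(\delta^{-2}\epsilon^{-1})$ | $\Theta(\delta^{-4}\epsilon^{-1})$ |

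No $\delta$-accurate $C^2$ solver improves on the last row.

*Remark 4.* Each row measures stationarity for that solver's own hyper-objective, at a common LL accuracy. In the last column, $\epsilon^{-1}$ is the usual parametric rate for a tabular model with known $f$. The point of the corollary is the dependence on $\delta$.

## 4 Concluding Remarks

The unavoidable price of a second player in BOSMG is a factor $\min\{\sqrt m,\delta^{-1}\}$ in smoothness, up to logarithms. The best regularizer pays $\min\{\sqrt n,\delta^{-1}\}$, and entropy pays $\delta^{-1}$. Entropy is thus nearly optimal when both players have at least $\delta^{-2}$ actions, and it can be improved when either has far fewer.

We have not determined the exact logarithmic factors or the dependence on $\gamma$. Our analysis of GANI uses exact expectations, and the cost of a model-free implementation remains open.

## A Preliminaries

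**Lemma A.1 (Landau-type inequality).** Let $\alpha,R>0$, and let $\psi$ have a $\Lambda$-Lipschitz derivative on $[t,t+2R/\alpha]$. If $\psi'(t)\ge\alpha$ and $\psi(t+2R/\alpha)-\psi(t)\le R$, then $\Lambda\ge\alpha^2/(2R)$.

*Proof.* Taylor's formula gives $R\ge2R-\frac\Lambda2(2R/\alpha)^2$. ∎

**Lemma A.2 (Brascamp and Lieb, 1976; for convex domains, Bobkov and Ledoux, 2000).** Let $\mu\propto e^{-\Psi}$ be a probability measure on an open convex set, where $\Psi$ is $C^2$ and $\nabla^2\Psi\succ0$. Every bounded smooth $\phi$ satisfies

$$\operatorname{Var}_\mu\phi\le\mathbb E_\mu\big[\nabla\phi^\top(\nabla^2\Psi)^{-1}\nabla\phi\big].$$

We fix a $C^2$ function $\sigma:\mathbb R\to[-\frac12,\frac12]$ with $\sigma(x)=x/4$ on $[-1,1]$ and $|\sigma'|,|\sigma''|\le1$.

## B Proofs in Section 3.1

### B.1 Proof of Lemma 1 for the Entropy and Hybrid Solvers

The function $\varphi$ is strictly convex and $\varphi'(0+)=-\infty$. Hence the regularized best responses are unique, interior and continuous. Brouwer's theorem gives a saddle point, and strict convexity–concavity makes it unique.

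Write $\pi=(y,z)$, and let $M_Q\pi=(Qz,-Q^\top y)$. The operator $M_Q$ is skew-symmetric. Let $\mathcal N$ be the space of vectors that are constant on each player's block. With scalar functions and products acting coordinatewise, the optimality condition is

$$\tau\varphi'(\pi)+M_Q\pi\in\mathcal N. \tag{4}$$

Its linearization has positive definite symmetric part. By the implicit function theorem, $\pi$ and $W$ are smooth.

**Accuracy.** Skew symmetry and (4) give

$$g_Q(\pi)=\max_{\pi'}\langle M_Q\pi,\pi-\pi'\rangle=\tau\max_{\pi'}\langle\varphi'(\pi),\pi'-\pi\rangle.$$

The entropy part of the last inner product is at most $\log(nm)$, by convexity. The barrier part is $\nu\sum_i(1-\pi_i'/\pi_i)\le2$. This proves the gap bound.

On either simplex, $\sum\varphi\ge-\log n$. If $\nu=0$, then also $\sum\varphi\le0$, so the saddle value is within $\tau\log n$ of $\operatorname{val}(Q)$.

If $\nu=1/n$, mix either player's unregularized optimal strategy with the uniform strategy at weight $\tau$. This costs at most $2\tau\Gamma$ in payoff and gives $\sum\varphi\le\log(n/\tau)$. So the saddle value is within $2\tau(\Gamma+\log(n/\tau))$ of $\operatorname{val}(Q)$. In both cases, normalizing $W(0)=0$ at most doubles the error.

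**First derivative.** Let $\|v\|_\pi^2=\sum_i\varphi''(\pi_i)v_i^2$, where $\varphi''(t)=1/t+\nu/t^2$. Since $\sum_i\pi_i=2$, Cauchy–Schwarz gives $\|v\|_1\le\sqrt2\|v\|_\pi$. Differentiating (4) yields

$$\tau\varphi''(\pi)\dot\pi+M_Q\dot\pi+M_E\pi\in\mathcal N. \tag{5}$$

Pairing with $\dot\pi\perp\mathcal N$ gives $\tau\|\dot\pi\|_\pi^2\le\|\dot\pi\|_1$. Hence

$$\|\dot\pi\|_\pi\le\sqrt2/\tau,\qquad\|\dot\pi\|_1\le2/\tau.$$

The envelope identity $\dot W=y^\top Ez$ then gives $|\ddot W|\le2/\tau$.

**Second derivative.** Differentiating (5) yields

$$\tau\varphi''(\pi)\ddot\pi+\tau\varphi'''(\pi)\dot\pi^2+M_Q\ddot\pi+2M_E\dot\pi\in\mathcal N.$$

Put $\chi=\max_i|\dot\pi_i|/\pi_i$. Pair with $\ddot\pi$ and use $|\varphi'''(t)|\le2\varphi''(t)/t$ to get

$$\tau\|\ddot\pi\|_\pi^2\le2\tau\chi\|\dot\pi\|_\pi\|\ddot\pi\|_\pi+2\|\dot\pi\|_1\|\ddot\pi\|_1 .$$

Therefore

$$\|\ddot\pi\|_1\le4\chi/\tau+8/\tau^2. \tag{6}$$

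For the hybrid solver, $\nu\chi^2\le\|\dot\pi\|_\pi^2$, so $\chi\le\sqrt{2n}/\tau$.

For the entropy solver, (5) shows that the numbers $\tau\dot\pi_i/\pi_i$ within one block differ by at most $2\|M_Q\dot\pi+M_E\pi\|_\infty\le6\Gamma/\tau$. Their $\pi$-weighted mean is zero, so $\chi\le6\Gamma/\tau^2$. Substituting into (6) proves both claims. ∎

### B.2 Proof of Lemma 1 for GANI

The bounds on $W$ are those of the entropy solver. Smoothness of $\pi$ follows by differentiating under the integral on a compact domain. Write $y=y_Q(z)$, $U=U_Q$ and $\pi(Q)=(\bar y,\bar z)$. If $m=1$, the measure is a point mass and all covariances below vanish.

**Accuracy.** Fix $z'\in\Delta_m$ and $0<t<1$. The map $T_tz=z+t(z'-z)$ sends $\Delta_m$ into itself with Jacobian $(1-t)^{m-1}$. Thus

$$\mathbb E\,e^{\beta(U(T_tz)-U(z))}\le(1-t)^{-(m-1)}.$$

By Jensen's inequality,

$$\mathbb E[U(T_tz)-U(z)]\le-\tfrac{m-1}\beta\log(1-t).$$

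Concavity gives $H(T_tz)-H(z)\ge-t\log m$. The other term of $U$ is smooth, with gradient $Q^\top y$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\mathbb E[y^\top Q(z'-z)]\le\tau+\tau\log m.$$

For every $y'$, the definition of $y$ gives $y^\top Qz\le y'^\top Qz+\tau\log n$. Taking expectations and adding,

$$\bar y^\top Qz'-y'^\top Q\bar z\le\tau(1+\log m+\log n).$$

This proves the gap bound.

**Concentration.** Let $\Psi=-\beta U$, and let $D$ denote differentiation in $z$. For a tangent vector $v$ of the simplex, direct differentiation and Cauchy–Schwarz give

$$D^2\Psi[v,v]=m\Big(\sum_a\frac{(Dy[v])_a^2}{y_a}+\sum_b\frac{v_b^2}{z_b}\Big)\ge\frac m2\big(\|Dy[v]\|_1+\|v\|_1\big)^2 .$$

Fix $\|w\|_\infty\le1$, and define

$$\phi=\langle w,(y,z)\rangle,\qquad\zeta=\dot U=y^\top Ez.$$

Both $|D\phi[v]|$ and $|D\zeta[v]|$ are at most $\|Dy[v]\|_1+\|v\|_1$. For each of these functions, the integrand in Lemma A.2 is therefore at most $2/m$. Hence

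$$\operatorname{Var}\phi,\ \operatorname{Var}\zeta\le2/m.$$

Let $\phi_0,\zeta_0$ be their centered versions. Lemma A.2 applied to $\zeta_0^2$ gives $\operatorname{Var}(\zeta_0^2)\le(8/m)\mathbb E\zeta_0^2\le16/m^2$. Thus $\mathbb E\zeta_0^4\le20/m^2$.

**Derivatives.** At fixed $z$, the logits of $y$ move with constant velocity $u=-Ez/\tau$, and $\|u\|_\infty\le1/\tau$. With $\bar u=\langle y,u\rangle$,

$$\dot y_a=y_a(u_a-\bar u),\qquad\ddot y_a=y_a\big((u_a-\bar u)^2-\operatorname{Var}_yu\big).$$

So $|\dot\phi|,|\dot\zeta|\le1/\tau$ and $|\ddot\phi|\le2/\tau^2$. Differentiating $G=\mathbb E\phi$ gives

$$G'=\mathbb E\dot\phi+\beta\operatorname{Cov}(\phi,\zeta),$$

$$G''=\mathbb E\ddot\phi+2\beta\operatorname{Cov}(\dot\phi,\zeta)+\beta\operatorname{Cov}(\phi,\dot\zeta)+\beta^2\,\mathbb E[\phi_0\zeta_0^2].$$

By Cauchy–Schwarz and $\beta=m/\tau$,

$$|G'|\le\frac3\tau,\qquad|G''|\le\frac{2+3\sqrt{2m}+\sqrt{40m}}{\tau^2}\le\frac{13\sqrt m}{\tau^2}.$$

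Taking the supremum over $w$ completes the proof. ∎

### B.3 Proof of Lemma 2

Let $(y,z)=\Pi(r,P)$. For every policy $z'$ and state $s$,

$$y_s^\top Q_sz'_s\le\operatorname{val}(Q_s)+\bar\delta\le V(s)+2\bar\delta.$$

The left side is the unregularized Bellman operator of $(y,z')$ applied to $V$. Iterating this operator shows that the value of $(y,z')$ is at most $V+2\Gamma\bar\delta$. In the same way, the value of any $(y',z)$ is at least $V-2\Gamma\bar\delta$. Hence $g\le4\Gamma\bar\delta$.

The fixed-point map in (1) has derivative of norm at most $\gamma$ in $V$. By the implicit function theorem, $V$ is $C^2$ in $(r,P)$. Differentiate along a line with $\|\dot r\|_\infty,\|\dot P\|\le1$:

$$\dot Q=\dot r+\gamma\dot PV+\gamma P\dot V,\qquad\ddot Q=2\gamma\dot P\dot V+\gamma P\ddot V.$$

In sup norms, $\|\dot V\|\le\|\dot Q\|$ and $\|\ddot V\|\le\|\ddot Q\|+K_1\|\dot Q\|^2$. It follows that

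$$\|\dot Q\|\le\Gamma^2,\qquad\|\ddot Q\|\le2\Gamma^3+K_1\Gamma^5.$$

Consequently $\|\dot\Pi\|\le K_1\Gamma^2\le C\sqrt K$ and $\|\ddot\Pi\|\le K_2\Gamma^4+K_1\|\ddot Q\|\le CK$. Polarization gives the same order for mixed derivatives. By the chain rule and Assumption 1, both $D_x^2F$ and $D_PD_xF$ have norm at most $CK$. Integrating along segments proves the remaining claims. ∎

### B.4 Proof of Lemma 3

In a one-state game with reward matrix $Q$, the response is $\pi(Q)$ and $g=\Gamma g_Q$. This proves the second claim.

For the first, suppose $L<\infty$. Fix $Q\in\mathcal U$, and take one state and $f=\langle w,\pi\rangle$. The reward model $r_x=Q+(\sigma(x_{ab}))_{a,b}$ shows that $\pi$ is $C^1$ near $Q$. The model $r_x=Q+\sigma(x)E$ gives $F(x)=G(x/4)$ for $|x|\le1$. So $G'$ is $16L$-Lipschitz near every point of its interval, and hence on the whole interval. ∎

## C Proofs in Sections 3.2 and 3.3

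Part 2 of Theorems 1 and 2 follows by substituting the stated temperatures into Lemmas 1 and 2. By Lemma 3, the other parts reduce to lower bounds on $\kappa$, and we may assume $\kappa<\infty$. We specify matrix games by their expected payoffs.

### C.1 Proof of Theorem 1(1)

**A basic bound.** Consider the payoff $-tq$, where $q=y_1$. Accuracy forces $q\le1/4$ at $t=-4\delta$ and $q\ge3/4$ at $t=4\delta$. So $q'(t)\ge1/(16\delta)$ at some $|t|\le4\delta$. Since $36\delta<1/2$, Lemma A.1 applies with $R=1$ and gives

$$\kappa\ge1/(512\delta^2). \tag{7}$$

This suffices if $\min\{m/2,1/(16\delta^2)\}<2^{17}$. Otherwise, let $k\ge2^{17}$ be the largest power of two not exceeding this minimum.

**The games.** Let $B\in\{\pm1\}^{k\times k}$ be a Hadamard matrix with rows $B_j$, so that $BB^\top=B^\top B=kI$. Label each player's actions by the vectors $\pm e_1,\dots,\pm e_k$, using every label at least once. Let $u$ and $v$ be the expected labels of the min-player and the max-player. Each ranges over the unit $\ell_1$ ball.

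For $\xi\in[-2,2]^k$, consider the payoff

$$\delta\sqrt k\;v^\top Bu-12\delta\langle\xi,u\rangle.$$

Its entries have absolute value at most $1/4+24\delta<1/2$. The min-player's worst-case loss is

$$\ell_\xi(u)=\delta\sqrt k\,\|Bu\|_\infty-12\delta\langle\xi,u\rangle.$$

Let $u(\xi)$ be the solver's output. Accuracy gives $\ell_\xi(u(\xi))\le\min\ell_\xi+\delta$.

**The output is confined.** Comparing with $u=0$ gives

$$\|Bu(\xi)\|_\infty\le25/\sqrt k\qquad\text{for all }\xi\in[-2,2]^k. \tag{8}$$

**The output must move.** Let $u^0=k^{-3/2}B^\top\operatorname{sgn}(B\xi)$. It is feasible, because $\|u^0\|_1\le\sqrt k\|u^0\|_2\le1$. Comparing with it gives

$$-12\delta\langle\xi,u(\xi)\rangle\le\ell_\xi(u^0)+\delta\le2\delta-12\delta k^{-3/2}\|B\xi\|_1 .$$

Now let $\xi$ be uniform on $[-1,1]^k$. Each $X=B_j\xi$ has $\mathbb EX^2=k/3$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality,

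$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt k/3.$$

Therefore $\mathbb E\langle\xi,u(\xi)\rangle\ge1/6$.

Let $\Sigma=\operatorname{diag}(1-\xi_i^2)$, and let $Du$ be the Jacobian of $u$. Integration by parts in each coordinate gives

$$\frac13\le2\,\mathbb E\langle\xi,u(\xi)\rangle=\mathbb E\operatorname{tr}(Du\,\Sigma)=\frac1k\sum_{j=1}^k\mathbb E\big[B_j\,Du\,\Sigma B_j^\top\big].$$

So there are $j$ and $\xi\in[-1,1]^k$ with $B_jDu(\xi)e\ge1/3$, where $e=\Sigma B_j^\top$ satisfies $\|e\|_\infty\le1$.

**Conclusion.** Put $\psi(t)=B_ju(\xi+te)$ for $t\in[0,1]$. This function equals $G(12\delta t)$ for some $G$ of the form (3), so $\psi'$ is $144\delta^2\kappa$-Lipschitz. We have $\psi'(0)\ge1/3$. By (8), $\psi$ varies by at most $R=50/\sqrt k$.

Since $300/\sqrt k<1$, Lemma A.1 gives $144\delta^2\kappa\ge\sqrt k/900$. Finally, $k\ge\min\{m/4,1/(32\delta^2)\}$. ∎

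### C.2 Proof of Theorem 2(1)

Let $N=\lfloor\min\{\sqrt n,1/(4\delta)\}\rfloor$. By (7), we may assume $N\ge50$. Put $p=z_1$ and $\vartheta=8\delta/N$.

**Finding a rarely used action.** For the payoff $tp$, accuracy forces $p\le1/4$ at $t=-4\delta$ and $p\ge3/4$ at $t=4\delta$. Split this range into $N$ intervals of length $\vartheta$. One of them, $[t_1,t_2]$, has endpoint responses satisfying

$$p_2-p_1\ge1/(2N).$$

Some action of the min-player has probabilities $q_1,q_2$ in these two responses with $q_1+q_2\le2/n$. From now on, $q$ denotes the probability of that action.

**Turning it into a punishment.** Let $A=\delta N\le1/4$. For $|t|\le A/2$, consider the payoff

$$\Phi_t=tp+Aq(p_2-p).$$

These games lie in $\mathcal U$. Let $p(t)$ be the solver's output.

The max-player can secure $tp_2$ against any opponent. If $p(t)>p_2$, the min-player can hold the payoff against $p(t)$ to $tp(t)-A(p(t)-p_2)$. Accuracy then gives $(A-t)(p(t)-p_2)\le\delta$. In all cases,

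$$p(t)\le p_2+2/N. \tag{9}$$

**Eliminating the regularizer.** Let $(y,z)$ be the saddle point of $\Phi+h$, and let $(y',z')$ be that of $\Phi'+h$. Then

$$(\Phi+h)(y,z')\le(\Phi+h)(y',z),\qquad(\Phi'+h)(y',z)\le(\Phi'+h)(y,z').$$

Adding these inequalities cancels $h$ and leaves $(\Phi-\Phi')(y,z')\le(\Phi-\Phi')(y',z)$.

Take $\Phi=\Phi_t$ and $\Phi'=t_jp$. Dropping the nonnegative term $Aq(p_2-p_j)$ from the left side gives

$$(t-t_j)\big(p_j-p(t)\big)\le Aq_j\big(p_2-p(t)\big),\qquad j=1,2. \tag{10}$$

Note that $Aq_j\le2\delta N/n\le2\delta/N<\vartheta$. Use (10) with $j=1$ at $t_1-\vartheta$, and with $j=2$ at $t_2+\vartheta$. We obtain

$$p(t_1-\vartheta)\le\frac{p_1+p_2}2\le p_2-\frac1{4N},\qquad p(t_2+\vartheta)\ge p_2 .$$

**Conclusion.** Take the last point of $[t_1-\vartheta,t_2+\vartheta]$ at which $p\le p_2-1/(4N)$. The mean value theorem gives a later point $t^*$ of this interval with

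$$p(t^*)\ge p_2-\frac1{4N},\qquad p'(t^*)\ge\frac1{12N\vartheta}=\frac1{96\delta}.$$

By (9), $p$ rises by at most $R=3/N$ after $t^*$. Apply Lemma A.1 with $\alpha=1/(96\delta)$. Every parameter used satisfies $|t|\le4\delta+584\delta/N<A/2$. We conclude that

$$\kappa\ge\frac{N}{6\cdot96^2\,\delta^2}.\qquad∎$$

### C.3 Proof of Theorem 2(3)

Let $q$ be the total probability of the min-player's first $\lceil n/2\rceil$ actions. Let $p$ be that of the max-player's first $\lceil m/2\rceil$ actions. Write $\operatorname{logit}q=\log\frac q{1-q}$, and let $c_1,c_2\in[0,\log2]$ be the logits of $q,p$ under uniform play.

For the payoff $\min\{\tau,1\}q$, the entropy solver has $\operatorname{logit}q\ge-1$, so $q>1/4$. The NI gap is $\min\{\tau,1\}q$. Accuracy therefore forces $\tau\le4\delta\le1/25$.

Now consider the payoff $tp+\omega q-pq/8$. Its equilibrium is characterized by

$$\operatorname{logit}q=c_1+\frac{p/8-\omega}\tau,\qquad t=\tau(\operatorname{logit}p-c_2)+\frac q8 .$$

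For fixed $\omega$, the first equation defines $q(p)$. The second then defines an increasing function $t=T(p)$.

Choose $\omega$ so that $q(1/2)=\tau^2$. Then $0<\omega\le1/16+\tau\log(2/\tau^2)<0.35$ and $|T(1/2)|<0.03$. So the game at $t=T(1/2)$ lies in $\mathcal U$. At $p=1/2$,

$$T'=4\tau+\frac{q(1-q)}{64\tau}\le5\tau,\qquad T''=\frac{q(1-q)(1-2q)}{512\tau^2}\ge\frac1{1024}.$$

Hence $\kappa\ge|p''(t)|=T''/(T')^3\ge1/(128000\,\tau^3)$. ∎

### C.4 Proof of Theorem 3 and Corollary 1

Since $\pi$ is $C^2$, $\kappa$ is finite. Choose $Q\in\mathcal U$, $E$ and $w$ in (3), and $x_*\in(0,1]$, such that $G''\ge\kappa/2$ on $[-x_*,x_*]$. All hard instances below have $d=1$ and satisfy Assumption 1 for small $\epsilon$.

**Part 1.** We distinguish three ranges of $\eta$.

*Case $\eta\le256/\kappa$.* Take $f=-\frac12\sin(4\sqrt\epsilon\,x)$ and $x_0=0$. Then $|F'|>\sqrt\epsilon$ on $[0,1/(4\sqrt\epsilon)]$, and each step has length at most $2\eta\sqrt\epsilon$. At least $1/(8\eta\epsilon)\ge\kappa/(2048\epsilon)$ steps are needed.

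*Case $256/\kappa<\eta\le26$.* Use two absorbing states with rewards $Q\pm\sigma(x)E$. Let $f=\lambda\langle w,\pi_1+\pi_2\rangle$, where $\pi_s$ is the policy pair at state $s$ and $0<\lambda\le1/8$. Then $F$ is even on $[-1,1]$, $|F|\le1/2$, and

$$F'(x_*)=\tfrac\lambda4\big[G'(x_*/4)-G'(-x_*/4)\big]\ge\lambda\kappa x_*/16.$$

So we can choose $\lambda\le1/8$ with $\eta F'(x_*)=2x_*$. Starting from $x_*$, the iterates alternate between $\pm x_*$. At both points $|F'|\ge x_*/13>\sqrt\epsilon$ for small $\epsilon$.

*Case $\eta>26$.* Take $f=\lambda\sin x$ and $x_0=0$. Choose $\lambda\in[1/4,1/2]$ so that $\eta\lambda$ is a multiple of the period of the sine. Every iterate then has gradient $\lambda>\sqrt\epsilon$.

**Part 2.** Use four states $1,2,+,-$. The states $\pm$ are absorbing with constant rewards $\pm1$, so $V(\pm)=\pm\Gamma$. States 1 and 2 have reward $Q+\sigma(x)E$. From state 1, the actions $(a,b)$ lead to $\pm$ with probability $(1\pm\theta E_{ab})/2$. From state 2, both probabilities are $1/2$. Let

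$$f=\tfrac12\sqrt{1+x^2}+\tfrac14\langle w,\pi_1-\pi_2\rangle.$$

The hyper-objective is

$$F_\theta(x)=\tfrac12\sqrt{1+x^2}+\tfrac14\big[G(\sigma(x)+\gamma\Gamma\theta)-G(\sigma(x))\big].$$

Compare the parameter $0$ with $\theta=96\sqrt\epsilon/(\gamma\Gamma\kappa)$. For small $\epsilon$, every $\epsilon$-stationary point of $F_0$ has $|x|\le3\sqrt\epsilon$. At such a point,

$$F_\theta'(x)-F_0'(x)\ge\kappa\gamma\Gamma\theta/32=3\sqrt\epsilon.$$

So the two instances have no common $\epsilon$-stationary point. The output distributions of a successful algorithm must differ by at least $1/3$ in total variation.

Each query contributes at most $\theta^2$ to the KL divergence of the $\theta$-instance from the $0$-instance. By the chain rule and Pinsker's inequality, at least $2/(9\theta^2)=c\kappa^2/\epsilon$ queries are needed.

**Part 3.** The iteration bound is the descent lemma with $L\le CK$.

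For the sample bound, draw $N_0$ transitions per triple, and let $\hat P$ be the empirical kernel. Hoeffding's inequality and a union bound over triples and subsets of $\mathcal S$ give

$$\Pr\big(\|\hat P-P\|>t\big)\le|\mathcal S|\,nm\,2^{|\mathcal S|}e^{-N_0t^2/2}.$$

Take $t=c\sqrt\epsilon/K$ and $N_0$ as stated in the theorem. Let $\hat F$ be the hyper-objective under $\hat P$. By Lemma 2, with probability at least $2/3$,

$$\sup_x\|\nabla\hat F(x)-\nabla F(x)\|\le\sqrt\epsilon/2 .$$

The function $\hat F$ is smooth and bounded below. Gradient descent on it finds a point with $\|\nabla\hat F\|\le\sqrt\epsilon/2$ without further queries. This point is $\epsilon$-stationary for $F$.

**Corollary 1.** Fix $n$ and $m$. By Lemma 1 and Theorems 1 and 2, both $\kappa$ and $K$ are $\Theta(\delta^{-2})$ for GANI, which includes the entropy solver when $m=1$. Both are $\Theta(\delta^{-3})$ for the entropy solver when $m\ge2$. Apply Theorem 3, padding the hard instances with unused absorbing states. The final claim follows from (7). ∎
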